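# LEARNING DISJUNCTIONS FROM FAULTY EXAMPLES WITHOUT COUNTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given of Valiant's theorem that disjunctions of conjunctions from a polynomial-size list can be learned from negative examples, even when a small fraction of the examples is chosen maliciously. The elimination algorithm for error-free data is run repeatedly and the disjunction of all its outputs is returned. No frequency is estimated and no concentration inequality is used. The error rate, the one-sided accuracy and the polynomial running time of the original statement are all retained. The error-free theorems, with and without relations, follow as corollaries.

## 1. Introduction

A disjunction is easy to learn from reliable negative examples. One starts with a list of candidate monomials and deletes each one that is true of some example. With unreliable examples this fails, since one false example can delete a monomial that is needed. Valiant [10] showed that learning nevertheless remains feasible. If there are $S$ candidates, and each example is chosen by an adversary with probability $(4hS)^{-1}$, then with probability at least $1-h^{-1}$ one can find a formula that accepts all positive examples and less than a fraction $h^{-1}$ of the negative ones. This is Theorem 4.1 of [10]. We take it as the main theorem, and derive that paper's error-free Theorems 2.1 and 3.1 from the same argument. Its neural model and its NP-hardness result are not treated here.

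For error-free data very short proofs are already known, by Occam's razor [3] or by treating the candidates one at a time [8, Section 1.3]. They replace the sampling lemma of [9], and we claim no gain over them. Our concern is the further work caused by the errors.

The proofs we know do this work by estimating frequencies. Valiant counts how often each monomial is true, compares the count with a threshold, and applies bounds from [1] on both tails of the binomial distribution. The method of statistical queries [6], extended to malicious errors by Decatur [4], moves the estimates into a general simulation theorem. Kearns and Li [7] move them into a robust form of Occam's razor. Chebyshev's inequality can replace the exponential bounds, but one must still show that a count stays near its mean. Recent work such as [2] seeks the optimal accuracy for general concept classes and requires considerably more machinery.

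The proof below removes the estimation step. It rests on the observation that *a false example can only delete monomials*. Suppose that elimination is run several times on fresh examples, and we keep whatever survives at least one run. A single run free of errors then supplies all the needed monomials. The other runs need not be identified or discarded, because their genuine examples still delete the harmful monomials. The only facts of probability used are the product rule for independent events and the union bound.

The closest earlier work is a general reduction of Kearns and Li [7], from which we take the idea of repeating a learner so that some run meets no error. They then select a hypothesis by testing on further examples. That step again needs tail bounds, and it does not ensure zero error on positive examples. What is new here, as far as we know, is that taking the disjunction makes selection unnecessary. The division of monomials into heavy and light is from [10] and [8]. Separating two probabilities by an OR of ANDs is a standard device, familiar from locality-sensitive hashing [5].

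Section 2 gives the definitions, and Section 3 contains the algorithm and the whole proof. Section 4 deduces the error-free and relational statements. Section 5 records the cost in examples.

## 2. DNF Expressions and Faulty Oracles

We follow the notation of [10]. A *monomial* is a conjunction of some of the predicates $p_1,\ldots,p_t$ and their negations. An *example* is a vector $v\in\{0,1,*\}^t$, and $v\Rightarrow m$ means that the defined components of $v$ make $m$ true. A sum of monomials is true of $v$ if $v\Rightarrow m$ for one of its terms. This is the usual meaning for total vectors, and it is the meaning used for partial vectors in the proofs in [10].

The concept to be learned is $F=\sum_{m\in M}m$. Its positive and negative examples have arbitrary distributions $D^+$ and $D^-$, from which the oracles EXAMPLES$^+$ and EXAMPLES$^-$ draw independently. For a monomial or a sum $f$, we write $D^\pm(f)$ for the probability that $f$ is true. In particular $D^-(m)=0$ for every $m\in M$.

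**Definition.** A set $M_1$ of monomials is *polynomial generable deterministically* (p.g.d.) if a deterministic algorithm lists it in time polynomial in $t$.

**Definition.** In the oracle *EXAMPLES$^-$ with error rate $\delta$*, each call is independently *honest* with probability $1-\delta$. An honest call returns a fresh draw from $D^-$. Any other call returns a vector chosen by an adversary. The learner is not told which calls are honest.

No restriction is placed on the adversary's knowledge or computing power. Since it may choose to draw from $D^-$, the definition includes all smaller error rates, and in particular the error-free oracle.

## 3. Robustness by Repetition

Let $M_1$ be a set of $S\ge1$ monomials, let $h\ge 1$, and put $\delta=(4hS)^{-1}$. Let $n$ be the largest integer with $(1-\delta)^n\ge\delta$. Algorithm U makes $n$ *runs* of $n$ calls each:

```
begin  G ← ∅;
       Repeat n times
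       begin  A ← M1;
              Repeat n times
              begin  v ← EXAMPLES⁻ with error rate δ;
                     Delete from A every m such that v ⇒ m;
              end
              G ← G ∪ A;
       end
       g ← the sum of the monomials in G;
end
```

**Theorem 3.1.** *Algorithm U runs in time polynomial in $h$, $S$ and $t$. With probability at least $1-h^{-1}$ its output has both of the following properties:*

(a) *every monomial of $M\cap M_1$ is a term of $g$;*

(b) $D^-(g)<h^{-1}$.

*Proof.* Put $q=(1-\delta)^n$. By the choice of $n$ we have $q(1-\delta)<\delta\le q\le e^{-\delta n}$. Since $\delta\le 1/4$ and $\ln x\le x/2$, it follows that

$$\delta\le q\le2\delta\qquad\text{and}\qquad n\le\delta^{-1}\ln\delta^{-1}\le\tfrac12\delta^{-2}.$$

The algorithm makes $n^2$ calls and at most $Sn^2$ tests $v\Rightarrow m$, which gives the time bound.

(a) With probability $q$ all the calls of a given run are honest, and such a run deletes no member of $M$. Hence (a) fails with probability at most

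$$(1-q)^n\le(1-\delta)^n=q\le2\delta .$$

(b) Call $m\in M_1$ *heavy* if $D^-(m)\ge4\delta$. If $g$ has no heavy term then $D^-(g)<4\delta S=h^{-1}$. Fix a heavy $m$. Each call, independently, has probability at least $4\delta(1-\delta)$ of being honest and making $m$ true. So $m$ survives a given run with probability at most

$$\bigl(1-4\delta(1-\delta)\bigr)^n=(1-2\delta)^{2n}\le(1-\delta)^{4n}=q^4 .$$

Summing over the monomials and the runs, (b) fails with probability at most

$$Snq^4\le8S\delta^2\le2\delta .$$

The two failure probabilities add up to at most $4\delta\le h^{-1}$. □

Now suppose that $M_1$ is p.g.d. and $M\subseteq M_1$. Then $S$ is polynomial in $t$, so the total time is polynomial in $h$ and $t$. By (a), every term of $F$ is a term of $g$. Thus at error rate $(4h|M_1|)^{-1}$, from negative examples alone, we obtain with probability at least $1-h^{-1}$ a DNF formula $g$ such that

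$$\sum_{g(v)=0}D^+(v)=0\qquad\text{and}\qquad\sum_{g(v)=1}D^-(v)<h^{-1}.$$

This is exactly Theorem 4.1 of [10].

## 4. Generated Monomial Sets and Relations

For error-free data, [10] also allows the candidates to be found from examples.

**Definition.** The pair $\{D^+,D^-\}$ has *polynomially generable monomial sets* (p.g.m.s.) if some algorithm calling EXAMPLES$^+$ and EXAMPLES$^-$ produces, in time polynomial in $h$ and $t$, a set $M_1$ that with probability at least $1-h^{-1}$ satisfies

$$D^+\Bigl(\sum_{m\in M\cap M_1}m\Bigr)>1-h^{-1}.$$

[The condition is printed in [10] with $M_1$ in place of $M\cap M_1$. The explanation in Section 3 of that paper, and the use made of the condition in its proof, show that monomials of $F$ are meant. Otherwise the empty monomial alone would qualify for every $F$.]

**Corollary 4.1** ([10, Theorem 2.1]). *Suppose that the oracles are error-free, and that either* (i) *$M\subseteq M_1$ for a given p.g.d. set $M_1$, or* (ii) *$\{D^+,D^-\}$ has p.g.m.s. Then in time polynomial in $h$ and $t$ one can find a DNF formula $g$ that with probability at least $1-h^{-1}$ satisfies*

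$$D^+(g)>1-h^{-1}\qquad\text{and}\qquad D^-(g)<h^{-1}.$$

*In case* (i) *no positive examples are needed and $D^+(g)=1$.*

*Proof.* In case (i) apply Theorem 3.1, noting that without errors no member of $M$ is ever deleted. In case (ii) generate $M_1$ with parameter $2h$. Then run Algorithm U on fresh examples, also with parameter $2h$, or put $g=0$ if $M_1$ is empty. Theorem 3.1 applies to each possible $M_1$, so both stages succeed with probability at least $1-h^{-1}$. When they do, (a) gives the bound on $D^+(g)$ and (b) gives the bound on $D^-(g)$. □

Nothing above uses the internal form of a monomial or of an example. The algorithm meets them only through the test $v\Rightarrow m$. The proofs therefore hold unchanged when monomials are existentially quantified conjunctions of relations in $r$ object variables. As in [10], the test is then taken to be feasible and the polynomials may also depend on $r$. This gives Theorem 3.1 of [10], and the relational case of its Theorem 4.1.

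## 5. The Number of Examples

The theorems of [10] assert polynomial time, and we chose the parameters to keep the proof short. Algorithm U uses $O((hS\log 2hS)^2)$ examples, whereas Valiant's counting algorithm uses $36hS\log(hS)$.

The gap narrows if the number $R$ of runs is chosen separately from their length $n$. The same proof bounds the failure probability by

$$(1-q)^R+SRq^4,\qquad q=(1-\delta)^n .$$

Take the least $n$ with $q^3\le\delta/\ln(2h)$, and put $R=\lceil q^{-1}\ln(2h)\rceil\le 2q^{-1}\ln(2h)$. Each term is then at most $(2h)^{-1}$, and the number of examples is $(hS)^{4/3}$ up to logarithmic factors. Counting thus gives a smaller polynomial, but it is not needed for the theorem.
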